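# Exact Noise Thresholds for Learning Vector Autoregressive Models with Latent Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the influences among the observed processes of a Vector Autoregressive (VAR) model can be identified when the remaining processes are latent and only their strength is bounded. Let $\rho$ bound the norm of the latent transition matrix, and let $p$ be the ratio of accumulated latent noise to observed noise. The smallest possible worst-case error is exactly $\rho p/(1+p)$ for $p\le1$ and $\rho\sqrt p/2$ for $p\ge1$, with or without latent cycles. Lagged regression attains it. The value is the same for Gaussian noise and for independent non-Gaussian noise. For a class of independent noises that includes all bounded ones, it drops to zero for $p<1$ and is unchanged for $p>1$. These results give a necessary and sufficient noise condition for support recovery, and they correct a bound of Salehkaleybar, Etesami, Kiyavash and Zhang. We also show that two different latent trees satisfying all structural assumptions of those authors can generate the same observed process, however weak the latent noise is.

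## 1 Introduction

Regressing a time series on its past is the usual way to estimate time-delayed influences in economics and neuroscience. Some of the relevant processes are almost never recorded, and they bias the regression. It is then natural to ask whether the bias is a weakness of the method or a limit of the data.

We study this question for observed processes $X(t)\in\mathbb R^n$ and latent processes $Z(t)\in\mathbb R^m$ that obey

$$
\begin{bmatrix}X(t+1)\\ Z(t+1)\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\ A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}X(t)\\ Z(t)\end{bmatrix}
+\begin{bmatrix}\omega_X(t+1)\\ \omega_Z(t+1)\end{bmatrix}.\tag{1}
$$

Salehkaleybar, Etesami, Kiyavash and Zhang (2018), cited below as SEKZ, learn this model in two steps when $A_{22}$ is acyclic. They first use regression to estimate $A_0^*=A_{11}$ and $A_k^*=A_{12}A_{22}^{k-1}A_{21}$. The supports of these matrices are called the *linear measurements*. They then reconstruct the latent network from these supports. The first step needs a large observed-to-latent noise ratio, for which they propose a sufficient condition. They leave latent cycles for future work.

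**Contributions:** We find the exact limit of the first step for $A_{11}$. The table gives the smallest worst-case error achievable from the entire law of $X$. The ratio $p$ is defined in (3).

| Noise | $p<1$ | $p>1$ |
|---|---|---|
| Gaussian, or unrestricted | $\rho p/(1+p)$ | $\rho\sqrt p/2$ |
| Independent and non-Gaussian | $\rho p/(1+p)$ | $\rho\sqrt p/2$ |
| Independent and Gaussian-free (e.g., bounded) | $0$ | $\rho\sqrt p/2$ |

Regression attains every nonzero entry, and no entry depends on $n$ or $m$. In the zero entry, all the matrices $A_k^*$ are identified, with no genericity assumption. We deduce the exact noise threshold for recovering the support of $A_{11}$, and we show that no estimator satisfies the bound in Proposition 1 of SEKZ.

For the second step, we show that the structural assumptions of SEKZ improve the Gaussian limit by a factor of at most two. They also do not make the latent tree identifiable at any finite noise ratio.

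**Related works:** Nozari, Zhao and Cortés (2018) show that autoregression identifies the observed dynamics when the latent nodes receive no noise, which is the case $p=0$. For errors in variables, Anderson, Deistler and Dufour (2019) prove that small noise causes small distortions of Granger causality. Bounding a bias by the strength of what is omitted is also the idea of sensitivity analysis in static regression (Cinelli and Hazlett 2020). We know of no earlier bound for (1) that is matched by a lower bound over all estimators.

Exact identification is known under other assumptions. Jalali and Sanghavi (2012) use a sparse plus low-rank structure. Geiger et al. (2015) use independent non-Gaussian noise, $m\le n$, and generic rank conditions. Our lower bound shows what is lost without those rank conditions.

In static non-Gaussian models, exchanging an observed noise with a latent one is a known source of ambiguity (Hoyer et al. 2008; Salehkaleybar et al. 2020). Tramontano et al. (2024) and Dai et al. (2026) give graphical characterizations of such ambiguities. We use this exchange for $p\ge1$, and we prove that no ambiguity remains for Gaussian-free noise when $p<1$. That proof adapts the uniqueness argument of Kagan, Linnik and Rao (1973), whose theorem Geiger et al. applied to VAR models. Our Gaussian examples build on the classical innovations representation (Anderson and Moore 1979).

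## 2 Problem Definition

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, $e_i$ for a standard basis vector, and $z$ for the lag operator. A matrix is *stable* if its spectral radius is less than one. A *latent path* joins two observed nodes through latent nodes only.

### 2.1 System Model

The transition matrix $A$ in (1) is stable and the process is stationary. The sequences $\omega_X$ and $\omega_Z$ are i.i.d., centered, and independent of each other. Their covariances are $\Sigma_X$ and $\Sigma_Z$. Fix $n\ge2$, positive numbers $\alpha,\rho,\sigma_X,\sigma_Z$, and $l\in\{2,3,\dots\}\cup\{\infty\}$.

**Assumption 1.** *The model satisfies*
$$\|A_{12}\|\le\alpha,\qquad \|A_{22}\|\le\rho,\qquad \Sigma_X\succeq\sigma_X^2I,\qquad \Sigma_Z\preceq\sigma_Z^2I,\qquad A_{22}^l=0.$$
*If $l=\infty$, the last condition is dropped, so latent cycles are allowed, and we require $\rho<1$.*

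Let $\mathcal M$ be the class of all such models, with any number of latent processes. Define
$$H(z)=A_{12}(I-zA_{22})^{-1},\qquad V(t)=\sum_{k\ge0}A_{22}^k\,\omega_Z(t-k).$$
Eliminating $Z$ from (1) gives $P(z)X=U$, where
$$
\begin{aligned}
P(z)&=I-zA_{11}-z^2H(z)A_{21}=I-\sum_{k\ge0}A_k^*z^{k+1},\\
U&=\omega_X+zA_{12}V=\omega_X+zH(z)\,\omega_Z .
\end{aligned}\tag{2}
$$
We have $\det(I-zA)=\det(I-zA_{22})\det P(z)$. So $A$ is stable exactly when $P$ is invertible on the closed unit disc. In particular, the pasts of $X$ and $U$ have the same closed linear span.

The results are expressed through
$$
p_j=\frac{\alpha^2\sigma_Z^2}{\sigma_X^2}\sum_{k=0}^{j-1}\rho^{2k},\qquad p=p_{l-1},\qquad
\varphi(p)=\begin{cases}p/(1+p),&p\le1,\\ \sqrt p/2,&p\ge1.\end{cases}\tag{3}
$$

**Definition 1.** *The identification radius of a class $\mathcal C\subseteq\mathcal M$ is*
$$R(\mathcal C)=\inf_{\hat A}\ \sup_{\mathcal C}\ \big\|\hat A(\text{law of }X)-A_{11}\big\|,$$
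*where $\hat A$ ranges over all functions of the law of the observed process.*

Each of our lower bounds exhibits two models with the same observed law, so it applies at every sample size. In these pairs the matrices $A_{11}$ differ in a single entry. Our values of $R$ therefore also hold for the largest entrywise error.

## 3 Identifiability of the Linear Measurements

### 3.1 The Error of Regression

Let $B_k$ be the coefficient of $X(t-k)$ in the population regression of $X(t+1)$ on $X(t),\dots,X(t-q)$.

**Theorem 1.** *For every model in $\mathcal M$ and every $q$ with $l+1\le q\le\infty$,*
$$\|B_0-A_{11}\|\le\rho\,\varphi(p).$$
*For $q=\infty$ and every $k\ge0$,*
$$\|B_k-A_k^*\|\le\varphi(p)\Big(\rho^{k+1}+\sum_{j=1}^k\rho^j\|B_{k-j}\|\Big).\tag{4}$$

The choice $q=l+1$ uses one lag more than SEKZ. The right side of (4) involves only the regression coefficients and the constants of Assumption 1.

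### 3.2 A Matching Lower Bound

The next lemma hides a latent path behind an arbitrary VAR(1) transition matrix in two different ways. Put $E=e_2e_1^T$.

**Lemma 1.** *Let $l<\infty$, $1\le j\le l-1$ and $r=\rho^j\varphi(p_{l-j})$. Let $B$ be any stable $n\times n$ matrix. There are two Gaussian models in $\mathcal M$ with the same observed law and with*
$$P_\pm(z)=(I\pm rz^jE)(I-zB).\tag{5}$$
*Both have $\Sigma_X=\sigma_X^2I$ and $\Sigma_Z=\sigma_Z^2I$, and their latent sub-network is a path on $l$ nodes. Under the common law, $(I-zB)X$ is white noise with diagonal covariance at least $\sigma_X^2I$.*

*If $p_{l-j}\ge1$, the two laws can also be made equal using bounded noises with independent coordinates.*

Let $\mathcal M_G\subset\mathcal M$ consist of the Gaussian models. Let $\mathcal M_{NG}\subset\mathcal M$ consist of the models whose $n+m$ noise coordinates are independent and non-Gaussian.

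**Theorem 2.** $R(\mathcal M)=R(\mathcal M_G)=R(\mathcal M_{NG})=\rho\,\varphi(p)$.

Thus regression is minimax optimal, including the constant. Non-Gaussianity alone gives no improvement.

**Corollary 1.** *Let $l<\infty$. Consider the models in $\mathcal M$, or in $\mathcal M_G$, in which every nonzero entry of $A_{11}$ has magnitude at least $a>0$. The observed law determines the support of $A_{11}$ throughout this class if and only if $a>2\rho\varphi(p)$. For $a\le\rho$, this condition is*
$$\frac{\sigma_X^2}{\sigma_Z^2}>\alpha^2\Big(\frac{2\rho}{a}-1\Big)\sum_{k=0}^{l-2}\rho^{2k}.$$

The required ratio grows like $1/a$ and does not involve $n$. The condition proposed by SEKZ grows like $nl/a^2$.

For example, take unit noise variances and give the edges $Z_1\to Z_2$, $Z_1\to X_1$ and $Z_2\to X_2$ weight $1/2$. Then $p=1/4$ and $2\rho\varphi(p)=1/5$. Reversing the sign of $Z_2\to X_2$ and adding an edge $X_1\to X_2$ of weight $1/5$ leaves the Gaussian law unchanged.

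Proposition 1 of SEKZ bounds the $\ell_1$-norm error of regression for $A_k^*$ by
$$\sqrt{n(l-k-1)M/L}\;\|A_{12}\|\,\|A_{22}\|^{k+1},\tag{6}$$
where $M=\lambda_{\max}(\Sigma_Z)$ and $L=\lambda_{\min}(\operatorname{Cov}X(t))$. Its proof projects on each lag separately, whereas the regression projects on all lags jointly. The bound cannot be restored by changing the estimator.

**Corollary 2.** *Let $l<\infty$. For each $0\le k\le l-1$, no function of the observed law estimates $A_k^*$ within (6) throughout $\mathcal M_G$. For $1\le k\le l-1$, none estimates $A_k^*$ with bounded error throughout $\mathcal M_G$.*

The second statement explains why (4) must depend on the size of the regression coefficients. The qualitative conclusion of SEKZ, that the error vanishes as the noise ratio grows, is confirmed by Theorem 1.

### 3.3 Noise Without a Gaussian Part

The lower bound for $\mathcal M_{NG}$ uses noises with a Gaussian summand. Excluding such noises, in the following sense, changes the answer.

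**Definition 2.** *A random variable with characteristic function $f$ is Gaussian-free if $\psi=-\log|f|$ is locally integrable and $\int_0^T\psi(u)\,du=o(T^3)$ as $T\to\infty$.*

A Gaussian summand of variance $s^2$ contributes $s^2T^3/6$ to this integral. The Gaussian-free property is preserved by scaling and by independent sums. It holds for two large families.

- **Bounded variables.** If $|\xi|\le b$, then $e^{ib\zeta}f(\zeta)$ is bounded, analytic and not identically zero in the upper half-plane. Hence $\int\psi(u)(1+u^2)^{-1}du<\infty$ (Garnett 1981, Chapter II), and the integral in Definition 2 is $O(T^2)$.
- **Infinitely divisible laws with no Gaussian part.** The Lévy–Khintchine formula gives $\psi(u)=o(u^2)$. Examples are the Laplace, Student and centered gamma laws.

Let $\mathcal M_F\subset\mathcal M$ consist of the models whose noise coordinates are independent and Gaussian-free.

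**Theorem 3.** *If $p<1$, two models in $\mathcal M_F$ with the same observed law have the same $A_k^*$ for every $k\ge0$. In particular, $R(\mathcal M_F)=0$. If $p>1$, or if $p=1$ and $l<\infty$, then $R(\mathcal M_F)=\rho\sqrt p/2$.*

The radius therefore jumps from $0$ to $\rho/2$ at $p=1$. Below this threshold, the linear measurements are identified with no lower bound on the weights and no upper bound on $m$. Above it, the full law is no better than regression in the worst case.

## 4 Learning the Unobserved Network

The reconstruction algorithms of SEKZ rely on structural conditions, which one might hope would remove the need for a noise condition. We impose their Assumptions 2 and 3 together.

**Assumption 2.** *The latent sub-network is a rooted directed tree. Each latent node has an observed parent that it shares with no other latent node. Each latent leaf has an observed child that it shares with no other latent leaf. From one observed node to another, there is at most one latent path of each length.*

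**Theorem 4.** *Let $l<\infty$ and $n\ge l+2$. The models in $\mathcal M_G$ that satisfy Assumption 2 have identification radius between $\rho\varphi(p)/2$ and $\rho\varphi(p)$.*

The ambiguity also reaches the latent tree itself.

**Theorem 5.** *For every $0<\varepsilon\le1$, there are two Gaussian models with $n=10$ and $m=5$ that satisfy Assumption 2, have non-isomorphic latent trees, and generate the same observed law. In both models:*

- *all weights have magnitude at most one;*
- *the noise covariances are diagonal, with $\Sigma_X\succeq I$ and $\Sigma_Z\preceq\varepsilon I$;*
- *every nonzero entry of every $A_k^*$ has magnitude at least $\varepsilon/2$.*

For bounded matrix norms and bounded depth, (4) shows that thresholding recovers the linear measurements once the nonzero entries of the $A_k^*$ exceed a constant multiple of $\varepsilon$. Theorem 5 shows that this order is necessary for any method of recovering the tree. The examples in this section include latent nodes with no noise of their own, as Assumption 1 permits.

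## 5 Conclusion and Future Work

We found the exact worst-case error for the observed transition matrix of a VAR model with latent processes. Regression attains it for Gaussian noise and for general non-Gaussian noise. For Gaussian-free noise, exact identification holds up to the sharp threshold $p=1$. These are worst-case statements about the population law, and particular models may be easier. Two questions remain: how many samples are needed in Theorem 3 as $p$ approaches one, and what the exact constant is in Theorem 4.

## A Proof of Theorem 1

**Lemma 2.** *Let $\mathcal S$ be a closed subspace of the closed linear span of the coordinates of $U(t-1),U(t-2),\dots$. Let $K$ be the coefficient of $U(t)$ in the projection of $V(t)$ onto $\mathcal S+\operatorname{span}U(t)$. Then $\alpha\|K\|\le\rho\varphi(p)$.*

*Proof.* Rescale $X$ and $Z$ so that $\sigma_X=\alpha=1$. This preserves $p$ and $\alpha\|K\|$. Write $\omega_Z(t-1-k)=Q\xi_k$, where $QQ^T=\Sigma_Z$ and the coordinates of $\xi_0,\xi_1,\dots$ are orthonormal. Put $D_k=A_{12}A_{22}^kQ$. Then
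$$U(t-j)=\omega_X(t-j)+\sum_{k\ge j}D_{k-j}\xi_k,\qquad \sum_{k=0}^{l-2}\|D_k\|^2\le p,$$
and $D_k=0$ for $k\ge l$.

Fix a unit vector $v$. Let $\tilde U$ be the residual of $U(t)$ after projection onto $\mathcal S$. Its covariance is at least $I$. Set $s_0=\operatorname{Cov}(\tilde U)^{-1}v$, $\tau=|s_0|$ and $y=s_0^T\tilde U$. Then $y\perp\mathcal S$ and $\mathbb E[U(t)y]=v$. Consequently
$$Kv=\mathbb E[V(t)y],\qquad \mathbb Ey^2=s_0^Tv\le\tau .$$
The spectral density of $U$ is bounded above and bounded away from zero. So we can write
$$y=s_0^TU(t)-s,\qquad s=\sum_{j\ge1}s_j^TU(t-j)\in\mathcal S,\qquad S^2:=\sum_{j\ge1}|s_j|^2<\infty .$$
Define
$$u_k=\mathbb E[\xi_ks]=\sum_{j=1}^kD_{k-j}^Ts_j,\qquad w_k=\mathbb E[\xi_ky]=D_k^Ts_0-u_k .$$
Put $x=(\sum_{k\le l-2}|w_k|^2)^{1/2}$ and $w=|w_{l-1}|$, with $w=0$ if $l=\infty$. By Cauchy–Schwarz,
$$|Kv|=\Big|\sum_{k=0}^{l-2}A_{22}^{k+1}Qw_k\Big|\le\rho\sqrt p\,x.\tag{7}$$

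The component of $y$ along $\omega_X(t)$ is $s_0^T\omega_X(t)$, whose variance is at least $\tau^2$. Bessel's inequality and $\mathbb Ey^2\le\tau$ give
$$x^2+w^2\le\tau-\tau^2.\tag{8}$$
Hence $x\le1/2$, and (7) proves the lemma for $p\ge1$.

Now let $p<1$. Expanding $\mathbb E[ys]=0$ gives
$$S^2\le\sum_{j\ge1}s_j^T\Sigma_Xs_j=\sum_{k\ge0}w_k^Tu_k .$$
We split the last sum into three parts. The second and third are absent if $l=\infty$.

- Since $u_k=D_k^Ts_0-w_k$, the terms with $k\le l-2$ sum to at most $\sqrt p\,\tau x-x^2$.
- Since $|u_{l-1}|\le\sqrt p\,S$, the term $k=l-1$ is at most $\sqrt p\,Sw\le S^2+pw^2/4$.
- Each term with $k\ge l$ equals $-|w_k|^2\le0$.

Therefore
$$x^2\le\sqrt p\,\tau x+pw^2/4.\tag{9}$$
Add $p$ times (8) to $1-p$ times (9). The terms in $w^2$ can be dropped, because $p\ge p(1-p)/4$. Maximizing over $\tau$ then gives
$$x^2\le\big(p+(1-p)\sqrt p\,x\big)\tau-p\tau^2\le\tfrac14\big(\sqrt p+(1-p)x\big)^2 .$$
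So $x\le\sqrt p/(1+p)$, and (7) finishes the proof. ∎

To prove the theorem, let $\mathcal S$ be the closed span of $X(t-1),\dots,X(t-q)$. Since $q\ge l+1$, equation (2) shows that $\mathcal S$ contains the coordinates of both $X(t)-U(t)$ and $X(t+1)-A_{11}X(t)-U(t+1)$. Also $U(t+1)=\omega_X(t+1)+A_{12}V(t)$, and $\omega_X(t+1)$ is orthogonal to the regressors. Hence $B_0-A_{11}=A_{12}K$, and Lemma 2 gives the first claim.

Let $q=\infty$. The processes $X$ and $U$ have the same innovation $\tilde U$. Write their Wold representations as $X=\Psi(z)\tilde U$ and $U=\Theta(z)\tilde U$. The spectral density of $X$ is rational and positive definite, so $\Psi^{-1}=I-\sum_kB_kz^{k+1}$. For $j\ge1$,
$$\Theta_j=\mathbb E[U(t+j)\tilde U(t)^T]\operatorname{Cov}(\tilde U)^{-1}=A_{12}A_{22}^{j-1}K,$$
so $\|\Theta_j\|\le\rho^j\varphi(p)$. Comparing coefficients in $P=\Theta\Psi^{-1}$ gives
$$B_k-A_k^*=\Theta_{k+1}-\sum_{j=1}^k\Theta_jB_{k-j},$$
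which implies (4). ∎

## B Proof of Lemma 1

Put $d=l-j$ and $c=\alpha\min(1,p_d^{-1/2})$. Take the path $Z_1\to\dots\to Z_l$ with all weights $\rho$. Add the edge $Z_d\to X_1$ with weight $c$ and the edge $Z_l\to X_2$ with weight $\pm\alpha$. Then $\|A_{12}\|=\alpha$, $\|A_{22}\|=\rho$ and $A_{22}^l=0$.

We first realize (5), which reads
$$P_\pm=I-zB\pm r\,e_2\big(z^je_1^T-z^{j+1}e_1^TB\big).$$
The term of degree one defines $A_{11}$. For $h>d$, column $h$ of $H$ is $\pm\alpha(\rho z)^{l-h}e_2$. A term of degree $i\in[2,j+1]$ in the second row of $P$ is therefore produced by a suitable choice of row $l+2-i$ of $A_{21}$. Set all other rows of $A_{21}$ to zero. Both models are stable, since $\det P_\pm=\det(I-zB)$.

Since $E^2=0$, we have $W:=(I-zB)X=(I\mp rz^jE)U$. It suffices to show that the law of $W$ does not depend on the sign. Put
$$a_t=\omega_{X,1}(t),\qquad b_t=cV_d(t-1),\qquad \theta=\alpha\rho^j/c .$$
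Substitution gives
$$\big(W_1(t),\,W_2(t+j)\big)=a_t\,(1,\mp r)+b_t\,\big(1,\pm(\theta-r)\big)+N_t\,(0,1),\tag{10}$$
where
$$N_t=\omega_{X,2}(t+j)\pm\alpha\sum_{i=0}^{j-1}\rho^i\omega_{Z,l-i}(t+j-1-i).$$
The variables $a_t,b_t,N_t$, over all $t$, involve disjoint sets of noise variables. So they are independent of one another and of the remaining coordinates $W_i=\omega_{X,i}$, $i\ge3$. For symmetric noises, the law of $N_t$ does not depend on the sign.

We have $\operatorname{Var}b_t=\sigma_X^2\min(p_d,1)$. The covariance of the two coordinates in (10) is thus
$$\pm\sigma_X^2\big[(\theta-r)\min(p_d,1)-r\big].$$
If $p_d\le1$, then $\theta=\rho^j$ and $r=\theta p_d/(1+p_d)$. If $p_d\ge1$, then $\theta=2r$. In both cases the covariance is zero. The two variances do not depend on the sign and are at least $\sigma_X^2$. This proves the Gaussian statement.

Finally let $p_d\ge1$. Let every noise coordinate other than $\omega_{X,1}$ be a random sign scaled to the required variance. Give $\omega_{X,1}$ the law of $b_t$, which is bounded and has variance $\sigma_X^2$. Now (10) equals $\big(a_t+b_t,\ \pm r(b_t-a_t)+N_t\big)$. Exchanging $a_t$ and $b_t$ shows that its law does not depend on the sign. ∎

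## C Proofs of Theorem 2 and Its Corollaries

**Theorem 2.** The upper bounds follow from Theorem 1. For the lower bounds we may assume $l<\infty$, because the class with $l=\infty$ contains every class with finite $l$ and $\varphi$ is continuous.

Lemma 1 with $j=1$ and $B=0$ gives two Gaussian models with the same law and with $A_{11}=\mp rE$, where $r=\rho\varphi(p)$. This settles $\mathcal M$ and $\mathcal M_G$.

For $\mathcal M_{NG}$, build the model with sign $+$ using slightly smaller values of $\alpha$ and $\sigma_Z$. Let $r$ and $\theta$ refer to these values. Add an independent random sign of size $\eta$ to every noise coordinate, which makes each of them non-Gaussian. By (10), the pair $(X_1(t),X_2(t+1))$ is now a Gaussian vector with independent coordinates plus
$$\zeta_1(1,\lambda_1)+\zeta_2(1,\lambda_2)+\zeta_3(0,1),\qquad \lambda_1=-r,\quad\lambda_2=\theta-r .$$
The $\zeta_i$ are independent, symmetric, nonconstant and bounded by $O(\eta)$.

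For $i=1,2$, add two latent nodes $Y_i,Y_i'$ and three edges:

- $Y_i\to Y_i'$ with weight $\rho$;
- $Y_i\to X_1$ with weight $\sqrt\eta$;
- $Y_i'\to X_2$ with weight $(r-\lambda_i)\sqrt\eta/\rho$.

Give $Y_i$ a noise distributed as $\zeta_i/\sqrt\eta$, and give $Y_i'$ a random sign of size $\eta$. The edge $X_1\to X_2$ has weight $-r$, so the noise of $Y_i$ adds an independent copy of $\zeta_i(1,-\lambda_i)$ to the pair. The noise of $Y_i'$ adds a symmetric multiple of $(0,1)$. The pairs remain independent over $t$.

The law of $X$ is now invariant under $X_2\mapsto-X_2$. Applying this sign change to the model gives a second model with the same law and with $A_{11}=+rE$. For small $\eta$, both models lie in $\mathcal M_{NG}$. So $R(\mathcal M_{NG})\ge r$, and $r$ can be taken arbitrarily close to $\rho\varphi(p)$. ∎

**Corollary 1.** If $a>2\rho\varphi(p)$, thresholding the magnitudes of the entries of $B_0$ at $a/2$ recovers the support. Otherwise apply Lemma 1 with $j=1$ and $B=rE$. The two models have $A_{11}=0$ and $A_{11}=2rE$, and $2r\ge a$. For $a\le\rho$, the inequality $a>2\rho\varphi(p)$ is equivalent to $p<a/(2\rho-a)$. ∎

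**Corollary 2.** In (5), the two matrices $A_{j-1}^*$ differ by $2rE$, and the two matrices $A_j^*$ differ by $2rEB$.

Take $j=\max(k,1)$ and $B=\beta I$ with $0<\beta<1$. The two matrices $A_k^*$ differ by at least $2r\beta$ in one entry. On the other hand, $L\ge\sigma_X^2/(1-\beta^2)$, so (6) tends to zero as $\beta\to1$. This proves the first claim.

For the second claim, take $j=k$ and $B=\beta e_1e_2^T$, which is stable for every $\beta$. The two matrices $A_k^*$ differ by $2r\beta e_2e_2^T$. Let $\beta\to\infty$. ∎

## D Proof of Theorem 3

The theorem of Kagan, Linnik and Rao identifies the directions of non-Gaussian sources in a linear mixture. We also need the variance carried by each direction.

**Lemma 3.** *Let $\sum_ia_i\xi_i$ be a finite sum, where $a_i\in\mathbb R^N$ and the $\xi_i$ are independent, Gaussian-free and of finite variance. For each nonzero $a\in\mathbb R^N$, the quantity*
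$$\sum_{i:\ a_i=c_ia}c_i^2\operatorname{Var}\xi_i$$
*is the same in all such representations of a given law.*

*Proof.* Take two representations. Let $g_1=a,g_2,\dots,g_s$ be pairwise nonparallel vectors covering all directions that occur in either. In each representation, merge the terms parallel to $g_i$ into $g_i$ times a single Gaussian-free variable, possibly zero. Let $\chi_i$ be the difference between the functions $\psi$ of the two merged variables.

Each $\chi_i$ is even and locally integrable. Equality of the laws gives $\sum_i\chi_i(g_i^Tu)=0$ for almost every $u\in\mathbb R^N$. For each $i\ge2$, choose $d_i$ with $g_i^Td_i=0$ and $g_1^Td_i=1$. Differentiating along $d_2,\dots,d_s$ in the sense of distributions gives $\chi_1^{(s-1)}=0$.

So $\chi_1$ agrees almost everywhere with an even polynomial. Since $\int_0^T|\chi_1|=o(T^3)$, this polynomial is constant. Near the origin, $\chi_1$ is continuous and equals $\delta u^2/2+o(u^2)$, where $\delta$ is the difference of the two variances. Hence $\delta=0$. ∎

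Let $p<1$. Take two models in $\mathcal M_F$ with the same observed law, and mark the second by primes. Call the columns of $P^{-1}$ and of $zP^{-1}H$ the *responses* of the observed and latent noise coordinates. Together they form the first $n$ rows of $(I-zA)^{-1}$.

Let $\pi(z)=\det(I-zA)\det(I-zA')$. Multiplication by $\pi$ turns every response of either model into a polynomial of degree at most some $D$. Stack the values of $\pi(z)X$ at times $-D,\dots,2D$. In each model, this vector is a finite sum as in Lemma 3, with one column for each noise coordinate at each time.

Fix $i$, and let $a$ be the column of $\omega_{X,i}(0)$. It is nonzero and supported on the times $[0,D]$. Suppose that a primed noise variable at time $s$ has column $ca$ with $c\ne0$. Then $[s,s+D]$ meets $[0,D]$, so it lies inside $[-D,2D]$. Neither column is therefore truncated, and
$$z^s\cdot(\text{response of that noise coordinate})=c\,P^{-1}e_i.\tag{11}$$

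Put $v(z)=P'P^{-1}e_i$, a power series with $v(0)=e_i$. Suppose that $v$ is not constant. We consider the two kinds of noise in (11).

- For an observed noise $\omega'_{X,j}$, equation (11) says $z^se_j=cv$. This is impossible, since $v$ has at least two nonzero coefficients.
- For a latent noise $\omega'_{Z,h}$, it says $H'e_h=cz^kv$ with $k=-s-1$. This forces $k\ge0$ and $c=e_i^TA_{12}'(A_{22}')^ke_h$. Since $v$ is not constant and $H'$ has degree at most $l-1$, it also forces $k\le l-2$.

In the first model, the direction $a$ carries variance at least $\operatorname{Var}\omega_{X,i}\ge\sigma_X^2$. Lemma 3 now gives
$$\sigma_X^2\le\sigma_Z^2\sum_{k=0}^{l-2}\sum_h\big(e_i^TA_{12}'(A_{22}')^ke_h\big)^2\le\alpha^2\sigma_Z^2\sum_{k=0}^{l-2}\rho^{2k}=p\,\sigma_X^2 .$$
This contradicts $p<1$. Hence $P'P^{-1}e_i=e_i$ for every $i$, and $P'=P$.

For $p\ge1$ and $l<\infty$, the bounded-noise part of Lemma 1, with $j=1$ and $B=0$, gives $R(\mathcal M_F)\ge\rho\sqrt p/2$. For $p>1$ and $l=\infty$, apply this at large finite depths and take the limit. Theorem 1 gives the matching upper bound. ∎

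## E Proof of Theorem 4

The upper bound is Theorem 1. For the lower bound, take $A_{12}$, $A_{22}$ and the Gaussian noises from Appendix B, with $j=1$ and sign $+$. Thus $r=\rho\varphi(p)$. Set $A_{11}=0$, and give each $Z_h$ the single observed parent $X_{h+2}$, with weight one.

Let $T=I-rzE$. By Appendix B, $TU$ is Gaussian white noise with diagonal covariance at least $\sigma_X^2I$. For $h<l$, column $h$ of $H$ is
$$(\rho z)^{l-1-h}(ce_1+\alpha\rho ze_2),$$
and column $l$ is $\alpha e_2$. So $H'=TH$ is obtained by changing the weight of $Z_{l-1}\to Z_l$ to $\rho-rc/\alpha$, which lies in $[\rho/2,\rho)$.

Define a second model with this weight, the same $A_{21}$, the matrix $A_{11}'=rE$, observed noise $TU$, and no latent noise. Then
$$P'=I-rzE-z^2H'A_{21}=TP,\qquad U'=TU.$$
The two models therefore have the same observed law. Both graphs are acyclic, so both models are stable. Both satisfy Assumptions 1 and 2, and their matrices $A_{11}$ differ by $rE$. ∎

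## F Proof of Theorem 5

Put $\kappa=\varepsilon/(1+\varepsilon)$. The observed nodes are $1,\dots,10$ and the latent nodes are $h_1,\dots,h_5$. Weights equal one unless stated otherwise. Both models contain the edges
$$h_1\to h_2\to h_3\to h_4,\qquad h_1\to1,\quad h_5\to2,\quad h_4\to3,\qquad 9\to1,\quad10\to1 .$$

- Model I also contains $h_1\to h_5$ and $h_3\to2$.
- Model II also contains $h_2\to h_5$, $h_2\to2$, and an edge $1\to2$ of weight $\kappa$. Its edge $h_1\to h_2$ has weight $1-\kappa$.

The table lists the latent children of each observed node, with their weights. Nodes $2$ and $3$ have none.

| Node | 1 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| I | none | $h_1$ | $h_4$ | $h_5$ | $h_3$ | $h_2,\ h_5$ | $\kappa h_2$ | $\kappa h_2,\ \kappa h_3$ |
| II | $\kappa h_3,\ \kappa h_5$ | $h_1$ | $h_4$ | $h_5$ | $h_3,\ h_5$ | $h_2$ | $-\kappa h_5$ | $\kappa h_3$ |

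**Structure.** Both graphs are acyclic, so both models are stable. The root $h_1$ has two latent children in Model I and one in Model II. Hence the trees are not isomorphic.

The nodes $h_1,\dots,h_5$ have the unshared parents $4,9,7,5,6$ in Model I and $4,8,10,5,6$ in Model II. In both models the leaves are $h_4$ and $h_5$, with children $3$ and $2$ respectively.

Mark Model II by primes and put $g=(1+z)e_2+z^2e_3$. Then
$$
\begin{aligned}
H&=[\,e_1+zg,\quad ze_2+z^2e_3,\quad e_2+ze_3,\quad e_3,\quad e_2\,],\\
H'&=[\,e_1+(1-\kappa)zg,\quad g,\quad ze_3,\quad e_3,\quad e_2\,].
\end{aligned}
$$
Each monomial $z^ke_i$ in these columns comes from a single path. The columns combined in any cell of the table have no monomial in common. So there is at most one latent path of each length from one observed node to another, and Assumption 2 holds. The nonzero entries of the $A_k^*$ have magnitude $1$, $\kappa$ or $1-\kappa$, and each of these is at least $\varepsilon/2$.

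**Equality of the laws.** Let $T=I-\kappa z\,ge_1^T$, and write $H_i$ for column $i$ of $H$. We check $P'=TP$ column by column.

- Column 1 follows from $Te_1=e_1-\kappa ze_2-\kappa z^2(H_3'+H_5')$.
- Columns 2 and 3 equal $e_2$ and $e_3$ on both sides.
- Column 4 follows from $TH_1=H_1'$.
- Columns 5 to 8 are fixed by $T$. They agree because $H_4=H_4'$, $H_5=H_5'$, $H_3=H_3'+H_5'$ and $H_2+H_5=H_2'$.
- In columns 9 and 10, $T$ adds $\kappa z^2g$. They agree because $H_2-g=-H_5'$ and $H_2+H_3-g=H_3'$.

In Model I, let $\omega_X\sim\mathcal N(0,I)$. Give $h_1$ a Gaussian noise $\nu$ of variance $\varepsilon$, and give the other latent nodes no noise. Then $TU=\omega_X'+zH_2'\nu'$, where
$$\omega_X'(t)=\omega_X(t)+e_1\nu(t-1),\qquad \nu'(t)=(1-\kappa)\nu(t-1)-\kappa\,\omega_{X,1}(t).$$
These variables are jointly Gaussian and i.i.d. over time. They satisfy
$$\operatorname{Cov}(\omega'_{X,1},\nu')=(1-\kappa)\varepsilon-\kappa=0,\qquad \operatorname{Var}\nu'=\kappa\le\varepsilon,\qquad \operatorname{Cov}\omega_X'=I+\varepsilon e_1e_1^T .$$
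In Model II, use $\omega_X'$ as the observed noise and $\nu'$ as the noise of $h_2$, and give the other latent nodes no noise. Then $U'=TU$, and therefore $X'=(TP)^{-1}TU=X$. ∎
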